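\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\mR{{\mathbb R}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\bL{{\mathbf L}}
\def\sP{{\mathsf P}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\Tr{{\rm Tr\,}}
\def\cN{{\mathcal N}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cT{{\mathcal T}}
\def\JG{J^{\rm G}}
\def\wt{\widetilde}
\def\tO{\widetilde O}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}

\title{Minimum relative entropy supply in linear systems with non-Gaussian nominal noise: the case of long horizons and poles near the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
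Vladimirov and Petersen used an algebraic Riccati equation to find the least conditional relative entropy supply with which an uncertain noise can steer a discrete-time linear system between two Gaussian state distributions. Their nominal noise is Gaussian. We consider any nominal white noise, with zero mean and identity covariance matrix, relative to which some Gaussian white noise has finite relative entropy per step. The results are asymptotic in a parameter $h$, which is small precisely when the horizon is long and all poles are near the unit circle. The boundary distributions, normalized by the reachability Gramian, range over a compact set of nonsingular Gaussian laws. We prove that the error of the Gaussian formula vanishes as $h\to0$, and that this condition cannot be dropped. If the noise has a finite moment of order $q>2$, the formula is the leading term of an expansion whose further terms are computed from the Riccati solution by linear algebra. The remainder is $O(h^{(q-2)/\kappa-\epsilon})$ for every $\epsilon>0$, where $\kappa\ge1$ is an explicit function of the normalized boundary covariances. This exponent is optimal whenever $\kappa>1$. Thus, the number of noise moments needed for a given accuracy depends on the steering task.
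\end{abstract}

\section{Introduction}

The probability law of the noise in a control system is rarely known exactly. One way to assess the consequences is to let an adversary, the noise player, alter this law at a price equal to the relative entropy with respect to a nominal white noise. The least price at which the player can move the state from one distribution to another then measures how strongly the system resists such interference. Vladimirov and Petersen \cite{VP} call this quantity the minimum required conditional relative entropy supply. It is the value of a Schr\"odinger bridge problem \cite{Beghi,Leonard}.

The dissipativity theory and the Bellman equation of \cite{VP} allow an arbitrary nominal noise distribution. The explicit result \cite[Theorem 9.2]{VP}, which evaluates the minimum supply for a linear system with Gaussian boundary distributions, requires the nominal noise to be Gaussian as well. This assumption is what makes the problem finite-dimensional. It also deserves scrutiny, because the player may exploit events which are rare under the nominal model, and their probabilities are not determined by two moments.

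Gaussian reference dynamics also underlie the subsequent closed-form solutions in covariance steering \cite{CGP,IK1} and entropic optimal transport \cite{ADM,BL,FGP,JMPC}, and the work on Gaussian mixture boundary distributions \cite{RLT}. For general reference noise, Ito and Kashima \cite{IK2} have recently characterized feasibility and optimal policies in terms of an infinite-dimensional problem for the endpoint distribution. The dependence of Schr\"odinger bridges on the reference measure is studied qualitatively in \cite{GNB} and quantitatively, for bounded costs, in \cite{DLP}; see also \cite{EN}. Edgeworth expansions are available for the laws of matrix-weighted sums \cite{BCP} and for the relative entropy of a normalized sum with respect to the Gaussian law \cite{BCG}. In our problem, the law of the sum is the \emph{second} argument of the relative entropy, so that its density must be bounded from below on the whole space. Moreover, the first argument is optimized under two marginal constraints. We are not aware of an earlier expansion of the minimum supply for a non-Gaussian nominal noise.

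The purpose of this paper is to extend \cite[Theorem 9.2]{VP} to such noise. Besides zero mean and identity covariance matrix, we assume that at least one Gaussian white noise has a finite price per step. The nominal distribution need not be smooth, symmetric or light-tailed. The system must be reachable over the given horizon, but need not be stable. Our results are asymptotic in the largest weight $h$ with which a single noise input enters the normalized terminal state. We show that $h^2$ is comparable to the reciprocal of the horizon plus the largest logarithmic distance of a pole from the unit circle, as long as this sum is at most one. Small $h$ arises, for example, in fast sampling of any controllable continuous-time system.

We first prove that the Gaussian formula is asymptotically exact as $h\to0$, uniformly over compact sets of normalized nonsingular Gaussian boundary distributions. If no nonzero linear functional of the noise is Gaussian, then $h\to0$ is also necessary, already for one pair of boundary distributions.

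The main result, Theorem~\ref{th:main}, assumes in addition a finite moment of order $q>2$. It supplies a correction of order $h^j$ for every positive integer $j<q-2$. The remainder is bounded above by $h^{q-2}$ times a power of $\ln(1/h)$, as classical Edgeworth theory would suggest. The lower bound has the different exponent $(q-2)/\kappa$, up to an arbitrarily small loss, where $\kappa\ge1$ is computed from the Riccati solution. Theorem~\ref{th:sharp} shows that this exponent is attained, for all boundary data with $\kappa>1$, by a family of stable systems with power-tailed noise. The player then saves supply by moving a small fraction of the states with one large noise value.

The rest of the paper has the following structure. Section~\ref{sec:system} formulates the problem and recalls its Gaussian solution. Section~\ref{sec:lev} relates $h$ to the poles. Section~\ref{sec:dens} bounds the nominal transition density from below, and Section~\ref{sec:univ} applies these bounds to noise with finite variance. The correction terms are constructed in Section~\ref{sec:corr}, the expansion is proved in Section~\ref{sec:main}, and the optimality of its remainder in Section~\ref{sec:sharp}. Section~\ref{sec:example} works out the scalar case.

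\section{Linear systems with non-Gaussian nominal noise}
\label{sec:system}

Consider the system
\begin{equation}
\label{sys}
 X_{k+1}=AX_k+BW_k,\qquad A\in\mR^{n\times n},\quad B\in\mR^{n\times m},
\end{equation}
over a horizon $t$ for which the reachability Gramian $\Gamma_t:=\sum_{k=0}^{t-1}A^kBB^\rT(A^k)^\rT$ is positive definite. Under the \emph{nominal} noise, the vectors $W_k$ are independent of each other and of $X_0$, and have a common distribution $R$. We write $W$ for an $R$-distributed vector. The relative entropy is $\bD(\pi\|\Lambda):=\int\bL(\rd\pi/\rd\Lambda)\rd\Lambda$, where $\bL(s):=s\ln s$, and it is infinite unless $\pi\ll\Lambda$. This notation is also used when $\pi$ is a finite positive measure. Our standing assumptions are
\begin{gather}
\label{mom}
 \bE W=0,\qquad \bE(WW^\rT)=I_m,\\
\label{fin}
 \bD(\cN(0,\sigma^2I_m)\|R)<\infty\quad\text{for some }\sigma>0.
\end{gather}
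Condition (\ref{fin}) holds if the absolutely continuous part of $R$ has a density bounded below by $\exp(-Ce^{C|w|^2})$ for some $C$. This covers the Laplace, logistic and Student distributions. A remark in Section~\ref{sec:univ} shows that substantially lighter tails make the supply infinite.

The \emph{minimum required supply} for initial and terminal state distributions $\Phi$ and $\Psi$ is
\begin{equation}
\label{J}
 J_t(\Phi,\Psi):=\inf\big\{\bD(\sP_{X_0,W_0,\ldots,W_{t-1}}\|\Phi\times R^t):\ X_0\sim\Phi,\ X_t\sim\Psi\big\}.
\end{equation}
Since $X_0\sim\Phi$, the quantity being minimized is the conditional relative entropy of the noise given $X_0$. Let $\alpha$ be the mean of $\Phi$, and introduce the normalized states
\[
 \xi:=\Gamma_t^{-1/2}A^t(X_0-\alpha),\qquad \eta:=\Gamma_t^{-1/2}(X_t-A^t\alpha).
\]
Their prescribed laws are denoted by $\mu$ and $\nu$. By (\ref{sys}),
\begin{equation}
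\label{S}
 \eta-\xi=S:=\sum_{k=0}^{t-1}M_kW_k,\qquad M_k:=\Gamma_t^{-1/2}A^{t-1-k}B,\qquad \sum_kM_kM_k^\rT=I_n.
\end{equation}
Unless stated otherwise, probabilities and expectations involving $S$ refer to the nominal noise. Let $\Lambda$ be the nominal law of $(\xi,\xi+S)$ with $\xi\sim\mu$. Let $p$ be the density of the absolutely continuous part of the law of $S$, and let $\phi$ be the density of $\cN(0,I_n)$. The following reduction to the endpoints is standard \cite{Leonard}.

\begin{lemma}
\label{lem:static}
The supply (\ref{J}) equals the infimum of $\bD(\pi\|\Lambda)$ over the couplings $\pi$ of $\mu$ and $\nu$. For any $\nu$-integrable Borel function $G$ which is bounded above,
\begin{equation}
\label{dual}
 J_t(\Phi,\Psi)\ge\int G\,\rd\nu-\int\ln\bE e^{G(x+S)}\,\mu(\rd x).
\end{equation}
\end{lemma}
\begin{proof}
Passing to the law of $(\xi,\eta)$ does not increase relative entropy. Conversely, given a coupling $\pi\ll\Lambda$, multiply $\Phi\times R^t$ by the density $(\rd\pi/\rd\Lambda)(\xi,\xi+S)$. Its nominal conditional mean given $X_0$ is one. The new measure therefore meets the constraints in (\ref{J}), and its relative entropy is $\bD(\pi\|\Lambda)$. To obtain (\ref{dual}), apply the Donsker--Varadhan inequality \cite{DE} conditionally on $\xi$.
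\end{proof}

Except in part of Theorem~\ref{th:univ}, we take $\Phi=\cN(\alpha,\Sigma)$ and $\Psi=\cN(\beta,\Theta)$. Then $\mu=\cN(0,U)$ and $\nu=\cN(d,V)$, where
\begin{equation}
\label{data}
 d:=\Gamma_t^{-1/2}(\beta-A^t\alpha),\quad
 U:=\Gamma_t^{-1/2}A^t\Sigma(A^t)^\rT\Gamma_t^{-1/2},\quad
 V:=\Gamma_t^{-1/2}\Theta\Gamma_t^{-1/2}.
\end{equation}
We call $(d,U,V)$ the \emph{boundary data}. The symbol $\cK$ always denotes a compact set of such triples with $U\succ0$ and $V\succ0$. For $R=\cN(0,I_m)$, the minimum supply found in \cite[Theorem 9.2 and Lemma 10.1]{VP} is
\begin{equation}
\label{JG}
 \JG=\tfrac12\big(|d|^2+\Tr(U+V-\sqrt{I_n+4UV})-\ln\det\mho\big),
\end{equation}
where $\mho=2V(I_n+\sqrt{I_n+4UV})^{-1}$ is the unique positive definite solution of the Riccati equation $\mho+\mho U\mho=V$.

We will need the corresponding optimal coupling. Let $\pi_*$ be the nonsingular Gaussian law under which $\xi\sim\mu$ and $\eta$ is conditionally $\cN(d+\mho\xi,\mho)$-distributed, and let $\bE_*$ be the expectation over $\pi_*$. By the Riccati equation, $\eta\sim\nu$. Expansion of the exponent of the conditional density gives
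\begin{gather}
\label{pistar}
 \pi_*(\rd x\times\rd y)=e^{g(y)-f(x)}\phi(y-x)\,\mu(\rd x)\rd y,\\
\nonumber
 g(y):=\tfrac12|y|^2-\tfrac12(y-d)^\rT\mho^{-1}(y-d),\qquad
 f(x):=\tfrac12x^\rT(\mho-I_n)x+d^\rT x+\tfrac12\ln\det\mho.
\end{gather}
Since $\mho^{-1}V=I_n+U\mho$ and $I_n+2U\mho=\sqrt{I_n+4UV}$, we have
\begin{equation}
\label{gf}
 \JG=\int g\,\rd\nu-\int f\,\rd\mu.
\end{equation}
For Gaussian $R$, every coupling thus satisfies $\bD(\pi\|\Lambda)=\JG+\bD(\pi\|\pi_*)$, whether or not $A$ is stable.

\section{Leverage of the noise inputs and poles of the system}
\label{sec:lev}

The small parameter of our analysis measures the influence of an individual input on the sum (\ref{S}).

\begin{definition}
The leverage of the system (\ref{sys}) over the horizon $t$ is $h:=\max_k\|M_k\|$, where $\|\cdot\|$ is the operator norm.
\end{definition}

The last equality in (\ref{S}) implies that $h\le1$ and
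\begin{equation}
\label{pow}
 \sum_k\|M_k\|^j\le nh^{j-2},\qquad j\ge2.
\end{equation}
The order of magnitude of $h$ depends neither on $B$ nor on the conditioning of $\Gamma_t$. The proof of this fact averages over the step of a linear recurrence, an idea used for sparse exponential sums in \cite{CKPS}.

\begin{lemma}
\label{lem:lev}
Let $\varsigma$ be the maximum of $|\ln|\lambda||$ over the eigenvalues $\lambda$ of $A$, with $\varsigma=\infty$ for singular $A$. Then, with $C_n$ depending only on $n$,
\[
 \max(1/t,\ 1-e^{-2\varsigma})\le h^2\le C_n(1/t+\varsigma).
\]
\end{lemma}
\begin{proof}
For a unit vector $\theta\in\mathbb C^n$, put $y_k:=B^\rT(A^\rT)^k\Gamma_t^{-1/2}\theta$ for $0\le k<t$. Then $\sum_k|y_k|^2=1$, and $h$ is the maximum of $|y_k|$ over $k$ and $\theta$. Hence $h^2\ge1/t$. If $\Gamma_t^{-1/2}\theta$ is an eigenvector of $A^\rT$, then $|y_k|^2$ is a geometric progression with ratio $|\lambda|^2$. Summing it from its largest term gives $h^2\ge1-e^{-2|\ln|\lambda||}$.

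For the upper bound, let $N:=\lfloor\min((t-1)/(2n),1/\varsigma)\rfloor$. Given $k$, choose a sign so that $0\le k\pm nN<t$. For $1\le j\le N$, the eigenvalues of $A^{\mp j}$ have modulus at most $e$. The Cayley--Hamilton theorem for this matrix yields $I_n=\sum_{i=1}^na_iA^{\pm ij}$ with $\sum_i|a_i|\le(1+e)^n\le4^n$. Therefore, $|y_k|^2\le16^n\sum_{i=1}^n|y_{k\pm ij}|^2$, and summation over $j$ gives $Nh^2\le16^nn$. It remains to use $h\le1$ and $N+1\ge\min(t/(2n),1/\varsigma)$.
\end{proof}

For example, let $A=e^{A_0T/t}$ and $B=\sqrt{T/t}\,B_0$ for a controllable pair $(A_0,B_0)$ and a fixed $T>0$. Then $h$ is of order $t^{-1/2}$ and $\Gamma_t$ has a positive definite limit. Hence, for large $t$, any fixed nonsingular Gaussian $\Phi$ and $\Psi$ have boundary data in a set $\cK$.

\section{Lower bounds for the nominal transition density}
\label{sec:dens}

From now on, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $n$, $R$ and, where these occur, on $q$, $\cK$, $\bar\kappa$. All estimates are asserted for $h$ below a threshold with the same dependence. The lemmas of this section apply to arbitrary matrices $M_k$ with $\sum_kM_kM_k^\rT=I_n$.

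We use the splitting method; cf.\ \cite{BCP}. By (\ref{fin}), $R$ has a nonzero absolutely continuous part. Hence $R=\eps R_0+(1-\eps)R_1$, where $0<\eps<1$ and $R_0$, $R_1$ are probability measures, with $R_0$ having a bounded density $\rho_0$ of bounded support. Accordingly, we generate $W_k$ from $R_0$ or $R_1$ depending on whether a Bernoulli variable $b_k$, with success probability $\eps$, equals $1$ or $0$. For independent Bernoulli variables with any success probabilities, the entrywise Hoeffding inequality and (\ref{pow}) give
\begin{equation}
\label{Hoef}
 \sP\Big(\Big\|\sum_k(b_k-\bE b_k)M_kM_k^\rT\Big\|>a\Big)\le2n^2e^{-2a^2/(n^3h^2)},\qquad a>0.
\end{equation}
Let $\cG$ denote the event $\sum_kb_kM_kM_k^\rT\succcurlyeq(\eps/4)I_n$.

\begin{lemma}
\label{lem:Fourier}
Suppose the pairs $(b_k,W_k)$ are independent under a probability measure $\sP'$, with $\sP'(b_k=1)\ge\eps/2$. Suppose also that, given $b_k=1$, the vector $W_k$ has a density $\rho_k$ satisfying $\rho_0/2\le\rho_k\le2\rho_0$. Then
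\[
 \sP'(\cG^c)\le Ce^{-c/h^2},\qquad
 \int_{|\omega|\ge K}\big|\bE'(e^{i\omega^\rT S}\one_\cG)\big|\rd\omega\le Ce^{-cK^2},\quad 0\le K\le1/h.
\]
\end{lemma}
\begin{proof}
The first bound follows from (\ref{Hoef}). For the second, condition on values of the $b_k$ for which $\cG$ occurs. The conditional characteristic function of $S$ is bounded in modulus by $\Pi(\omega):=\prod_{k:\,b_k=1}|\widehat\rho_k(M_k^\rT\omega)|$, where the hat denotes the characteristic function. Since $\rho_k\ge\rho_0/2$,
\begin{equation}
\label{cf}
 |\widehat\rho_k(v)|\le\tfrac12+\tfrac12|\widehat\rho_0(v)|\le e^{-c\min(1,|v|^2)}.
\end{equation}
If $|\omega|\ge K>0$, then $\min(1,|M_k^\rT\omega|)\ge K|M_k^\rT\omega|/|\omega|$ because $Kh\le1$. Thus $\Pi(\omega)\le e^{-cK^2}$, and it suffices to prove that $\int_{\mR^n}\sqrt\Pi\le C$.

Enumerate as $a_j$ the nonzero columns of the matrices $M_k$ with $b_k=1$. If $a_j$ is the $l$th column of $M_k$, put $\psi_j(s):=\sup\{|\widehat\rho_k(v)|:v_l=s\}$. Then $\sqrt{\Pi(\omega)}\le\prod_j\psi_j(a_j^\rT\omega)^{1/(2m)}$. Minkowski's inequality, Plancherel's theorem in the $l$th coordinate and the bound $\rho_k\le2\rho_0$ give $\int\psi_j^2\le C$. Using (\ref{cf}) separately for $|s|\le1$ and $|s|>1$, we obtain
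\begin{equation}
\label{psi}
 \int_{\mR}\psi_j^N\le CN^{-1/2},\qquad N\ge2.
\end{equation}
For a set $I$ of $n$ indices, let $a_I$ be the matrix with columns $a_j$, $j\in I$, and put $\gamma_I:=(\det a_I)^2/\det\sum_ja_ja_j^\rT$. The denominator is at least $(\eps/4)^n$, and $\sum_I\gamma_I=1$ by the Cauchy--Binet formula. Hadamard's inequality and $\sum_j|a_j|^2\le n$ imply that $\sum_{I\ni j}\gamma_I\le C_1|a_j|^2$ for a constant $C_1$. The numbers $N_j:=1/(2mC_1|a_j|^2)$ exceed $2$ for small $h$. Since $\psi_j\le1$, the arithmetic-geometric mean inequality yields
\[
 \sqrt{\Pi(\omega)}\le\prod_I\Big(\prod_{j\in I}\psi_j(a_j^\rT\omega)^{N_j}\Big)^{\gamma_I}\le\sum_I\gamma_I\prod_{j\in I}\psi_j(a_j^\rT\omega)^{N_j},
\]
where only the sets with $\gamma_I>0$ are included. By (\ref{psi}) and Hadamard's inequality, the integral of the right-hand side is at most
\[
 C\sum_I\frac{\gamma_I}{|\det a_I|}\prod_{j\in I}|a_j|\le C\sum_I\prod_{j\in I}|a_j|^2\le C.\qedhere
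\]
\end{proof}

The next lemma controls $p$ on the whole space without any further moment assumption.

\begin{lemma}
\label{lem:tail}
On every fixed ball, $p\ge(1-o(1))\phi$ almost everywhere, uniformly as $h\to0$. Moreover,
\begin{equation}
\label{tail}
 -\ln p(z)\le C(1+|z|^2)e^{Ch^2|z|^2}\quad\text{for almost all }z\in\mR^n.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{mom}) and (\ref{pow}), the Lindeberg condition holds as $h\to0$, so that $S$ converges in law to $\cN(0,I_n)$. Apply Fourier inversion to the measure $\sP(\{S\in\cdot\}\cap\cG)$, splitting the integral at $|\omega|=K$. Letting $h\to0$ and then $K\to\infty$, we see from Lemma~\ref{lem:Fourier} that its density converges to $\phi$ uniformly. This density does not exceed $p$, which proves the first assertion.

We claim that for every $\theta\in\mR^m$ there is a probability measure $R^\theta$ with mean $\theta$ and covariance matrix at most $CI_m$, such that
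\begin{equation}
\label{shift}
 \bD(R^\theta\|R)\le C|\theta|^2e^{C|\theta|^2}.
\end{equation}
Truncating $W$ at a high level, centering it and applying a linear map gives a bounded function $\varphi$ with $\bE\varphi(W)=0$ and $\bE(W\varphi(W)^\rT)=I_m$. For $|\theta|\le1/\sup|\varphi|$, take $R^\theta:=(1+\theta^\rT\varphi)R$, whose relative entropy is at most $\bE(\theta^\rT\varphi(W))^2$. For the other $\theta$, take $R^\theta:=\cN(\theta,\sigma^2I_m/2)$. Its density with respect to $\gamma:=\cN(0,\sigma^2I_m)$ is at most $K_\theta:=2^{m/2}e^{|\theta|^2/\sigma^2}$. Hence $\bD(R^\theta\|R)\le\ln K_\theta+K_\theta\int\ln_+(\rd\gamma/\rd R)\rd\gamma$, where the integral is finite by (\ref{fin}). This proves the claim.

By (\ref{Hoef}) with success probability $1/2$, the terms of $S$ can be divided into two sums $S_1$, $S_2$ with covariance matrices $\Sigma_1,\Sigma_2\succcurlyeq I_n/4$. Given $z$, put $\theta_k:=M_k^\rT\Sigma_2^{-1}z$ for the indices in $S_2$. Then $\sum_k|\theta_k|^2\le4|z|^2$ and $|\theta_k|\le4h|z|$. Under the product of the measures $R^{\theta_k}$, the sum $S_2$ has mean $z$ and covariance matrix at most $CI_n$. It therefore lies within a constant distance $K_0$ of $z$ with probability at least $1/2$. For any probability measures and any event $E$,
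\begin{equation}
\label{binary}
 \bD(\sP'\|\sP)\ge\sP'(E)\ln(1/\sP(E))-\ln2.
\end{equation}
Together with (\ref{shift}), this gives $-\ln\sP(|S_2-z|\le K_0)\le C(1+|z|^2)e^{Ch^2|z|^2}$. By the first assertion, applied to $\Sigma_1^{-1/2}S_1$, the law of $S_1$ dominates $c$ times the Lebesgue measure on the ball of radius $K_0$ about the origin. Thus $p(z)\ge c\,\sP(|S_2-z|\le K_0)$, and (\ref{tail}) follows.
\end{proof}

\section{Universality of the Gaussian formula}
\label{sec:univ}

We can now describe when the shape of the nominal noise becomes irrelevant. For non-Gaussian $\mu$ and $\nu$, the symbol $\JG$ still denotes the minimum supply under the Gaussian nominal noise. By Lemma~\ref{lem:static}, it depends only on $\mu$ and $\nu$.

\begin{theorem}
\label{th:univ}
Fix $n$ and a distribution $R$ satisfying (\ref{mom}) and (\ref{fin}). Consider a sequence of systems, horizons and boundary distributions with $\Gamma_t\succ0$.

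(a) Suppose $h\to0$. If the boundary distributions are Gaussian with data in $\cK$, then $J_t(\Phi,\Psi)-\JG\to0$. If, instead, $\mu$ and $\nu$ are any fixed laws with $\int e^{a|x|^2}\rd(\mu+\nu)<\infty$ for some $a>0$, then $J_t(\Phi,\Psi)\to\JG$.

(b) Suppose no nonzero linear functional of $W$ is Gaussian, and the boundary distributions are Gaussian with data $(0,I_n,2I_n)$. Then $J_t(\Phi,\Psi)\to\JG$ only if $h\to0$.
\end{theorem}
\begin{proof}
(a) In both cases, $\int e^{a|x|^2}\rd(\mu+\nu)$ is bounded for some $a>0$. Hence $\int e^{a|y-x|^2/4}\rd\pi$ is bounded over all couplings $\pi$. By Lemma~\ref{lem:tail}, the essential supremum of $e^{-a|z|^2/4}\ln_+(\phi(z)/p(z))$ tends to zero. Therefore, with $\Lambda^{\rm G}$ denoting the measure $\Lambda$ for the Gaussian noise,
\[
 \bD(\pi\|\Lambda)\le\bD(\pi\|\Lambda^{\rm G})+\int\ln_+\frac{\phi(y-x)}{p(y-x)}\,\rd\pi\le\bD(\pi\|\Lambda^{\rm G})+o(1)
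\]
uniformly over the couplings $\pi\ll\Lambda^{\rm G}$. Thus $J_t\le\JG+o(1)$. For the opposite bound, any subsequence has a further subsequence along which $\mu$, $\nu$ and almost optimal couplings converge weakly. By the central limit theorem, $\Lambda$ then converges to the measure $\Lambda^{\rm G}$ of the limit problem. It remains to use the joint lower semicontinuity of relative entropy \cite{DE} and, in the first case, the continuity of (\ref{JG}).

(b) Here $\mho=I_n$ and $\JG=0$. Passing to the second marginals in Lemma~\ref{lem:static} and using Pinsker's inequality, we find that the nominal law of $\xi+S$ tends to $\cN(0,2I_n)$. In terms of characteristic functions, this means that $S$ converges in law to $\cN(0,I_n)$. If $h\not\to0$, then along a subsequence a weight $M_k$ of largest norm converges to some $M\ne0$, and $S-M_kW_k$ converges in law. The law of $MW$ is then a convolution factor of $\cN(0,I_n)$. It is Gaussian by Cram\'er's decomposition theorem, contrary to the assumption.
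\end{proof}

\paragraph{Remark.} The doubly exponential tail threshold mentioned after (\ref{fin}) cannot be improved. Suppose that, in place of (\ref{fin}),
\[
 \limsup_{s\to\infty}s^{-2}\ln\ln\big(1/\sP(|W|>s)\big)=\infty,
\]
which includes bounded noise. Then $J_t=\infty$ for every system and all Gaussian boundary data with $U\ne V$. Indeed, some one-dimensional projections of $\mu$ and $\nu$ have different variances. Comparison of their tails at the levels $bs$ and $(b-1)s$, for a large fixed $b$, shows that every coupling satisfies $\pi(|y-x|>s)\ge e^{-C's^2}$ for some $C'$ and all large $s$. On the other hand, $\sP(|S|>s)\le t\,\sP(|W|>s/t)$. Hence $\bD(\pi\|\Lambda)=\infty$ by (\ref{binary}). $\blacktriangle$

\section{Polynomial corrections to the Riccati solution}
\label{sec:corr}

Suppose now that $\bE|W|^q<\infty$ for a real $q>2$ and that $(d,U,V)\in\cK$. Let $r\ge0$ be the largest integer less than $q-2$, so that
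\[
 r+2<q\le r+3.
\]
Put $\ell:=\ln(1/h)$, and write $\tO(h^a)$ for a quantity bounded in modulus by $Ch^a\ell^C$. A quantity is \emph{negligible} if it is $O(e^{-c\ell^2})$, and hence smaller than every power of $h$. This applies to the integrals of polynomials with bounded degrees and coefficients, against any of our Gaussian laws, outside a ball of radius $c\ell$.

A sequence of polynomials $F_1,\ldots,F_r$ is called \emph{graded} if $F_j$ has degree at most $3j$ and coefficients $O(h^j)$. We write $F:=\sum_jF_j$, and denote by $\cB_j(F)$ the coefficient of $s^j$ in $\exp\sum_is^iF_i$. Thus, $\cB_1(F)=F_1$, $\cB_2(F)=F_2+F_1^2/2$, and $\cB_j(F)-F_j$ depends only on $F_1,\ldots,F_{j-1}$. The sequences $(F_j)$ and $(\cB_j(F))$ determine each other, and one is graded if and only if the other is. For a graded sequence and arguments of size $O(\ell^2)$, Taylor's formula gives
\begin{equation}
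\label{Bell}
 F=\tO(h),\qquad e^F=1+\sum_{j=1}^r\cB_j(F)+\tO(h^{q-2}).
\end{equation}

Let $\chi_j(z)$ be the cumulant of order $j+2$ of $z^\rT S$, divided by $(j+2)!$ and regarded as a polynomial in $z$. These polynomials form a graded sequence by (\ref{pow}). Define real graded polynomials $Q_j$ by
\begin{equation}
\label{Q}
 \cB_j(Q)(x)=\bE\,\cB_j(\chi)(x+iZ),\qquad Z\sim\cN(0,I_n),\quad 1\le j\le r.
\end{equation}
The right-hand sides are the classical Edgeworth polynomials \cite{BR}. We need a one-sided Edgeworth expansion with \emph{relative} error, which we derive by truncation and Cram\'er's exponential tilting.

\begin{lemma}
\label{lem:Edge}
For almost all $x$ with $|x|\le\ell$,
\begin{equation}
\label{minor}
 p(x)\ge\big(1-\tO(h^{q-2})\big)\phi(x)e^{Q(x)}.
\end{equation}
Furthermore, $\int_{|x|\le\ell}\phi e^Q\,\rd x=1+\tO(h^{q-2})$.
\end{lemma}
\begin{proof}
Let $\cT_k$ be the event $\ell\|M_k\||W_k|\le1$, and let $\cT:=\bigcap_k\cT_k$. For $z\in\mathbb C^n$ with $|z|\le2\ell$, put $\lambda_k(z):=\bE(e^{z^\rT M_kW_k}\one_{\cT_k})$. On $\cT_k$, the exponential differs from its Taylor polynomial of degree $r+2$ by at most $C(\ell\|M_k\||W_k|)^q$, since $q\le r+3$. Off $\cT_k$, the Taylor polynomial itself obeys this bound, since $q>r+2$. Hence
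\[
 \lambda_k(z)=1+\sum_{j=2}^{r+2}\frac{\bE(z^\rT M_kW)^j}{j!}+O\big((\ell\|M_k\|)^q\big).
\]
The $j$th term is $O((\ell\|M_k\|)^j)$, and $\ell h\to0$. Taking logarithms, summing over $k$ and using (\ref{pow}), we obtain
\begin{equation}
\label{Lap}
 \lambda(z):=\bE(e^{z^\rT S}\one_\cT)=\exp\big(z^\rT z/2+\chi(z)+\tO(h^{q-2})\big).
\end{equation}

Fix a real $x$ with $|x|\le\ell$, and let $\sP'$ have the density $e^{x^\rT S}\one_\cT/\lambda(x)$ with respect to the nominal law. The pairs $(b_k,W_k)$ remain independent. On the support of $R_0$, the truncation is inactive and the tilting factor is $1+O(\ell h)$. Lemma~\ref{lem:Fourier} therefore applies to $\sP'$. In particular, $\sP(\{S\in\cdot\}\cap\cT\cap\cG)$ has a continuous density $\wt p\le p$, and
\[
 \wt p(x)=(2\pi)^{-n}e^{-|x|^2}\lambda(x)\int e^{-i\omega^\rT x}\,\bE'(e^{i\omega^\rT S}\one_\cG)\,\rd\omega.
\]
Restricting the integral to $|\omega|\le\ell$ and then omitting $\one_\cG$ changes it negligibly. Also, $e^{-|x|^2}\lambda(x)\le C\phi(x)$ and $\lambda(x)\bE'e^{i\omega^\rT S}=\lambda(x+i\omega)$. Consequently, (\ref{Lap}) gives
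\[
 \frac{\wt p(x)}{\phi(x)}=\int_{|\omega|\le\ell}e^{\chi(x+i\omega)}\phi(\omega)\rd\omega+\tO(h^{q-2})
 =1+\sum_{j=1}^r\cB_j(Q)(x)+\tO(h^{q-2}),
\]
where (\ref{Bell}) and (\ref{Q}) have been used. Another application of (\ref{Bell}) proves (\ref{minor}).

Finally, let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one, and $\cB_j(\chi)$ has no constant term. Hence $\int\cB_j(Q)\phi\,\rd x=\bE\,\cB_j(\chi)(Z'+iZ)=0$. With (\ref{Bell}), this proves the last assertion.
\end{proof}

Replacing $\phi$ by $\phi e^Q$ in (\ref{pistar}) disturbs the marginals of $\pi_*$. They can be restored order by order through projections onto additive functions. Such projections also appear, for a different purpose, in \cite{HLP}.

\begin{lemma}
\label{lem:rec}
There are graded sequences $(u_j)$ and $(v_j)$ such that the polynomials $F_j(x,y):=Q_j(y-x)+u_j(x)+v_j(y)$ satisfy
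\begin{equation}
\label{cond}
 \bE_*(\cB_j(F)\mid\xi)=\bE_*(\cB_j(F)\mid\eta)=0,\qquad 1\le j\le r.
\end{equation}
They are computed recursively as follows. The polynomial $G_j:=\cB_j(F)-u_j-v_j$ depends only on $Q_j,F_1,\ldots,F_{j-1}$. The function $u_j(x)+v_j(y)$, normalized by $v_j(0)=0$, is the orthogonal projection of $-G_j$ in $L^2(\pi_*)$ onto the sums of a polynomial in $x$ and a polynomial in $y$, both of degree at most $3j$.
\end{lemma}
\begin{proof}
By induction, $G_j$ has degree at most $3j$ and coefficients $O(h^j)$. On polynomials of this degree, the $L^2(\pi_*)$-norm is equivalent to the norm of the coefficients, uniformly over $\cK$. Hence $u_j$ and $v_j$ have coefficients $O(h^j)$. Since $\pi_*$ is Gaussian, $\bE_*(\cB_j(F)\mid\xi)$ is a polynomial in $\xi$ of degree at most $3j$. By construction, it is orthogonal to all such polynomials, and so it vanishes. The same argument applies to $\eta$.
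\end{proof}

The corrections to the Gaussian formula are the numbers
\begin{equation}
\label{cj}
 c_j:=\int u_j\,\rd\mu+\int v_j\,\rd\nu=-\bE_*G_j=O(h^j).
\end{equation}
Each $c_j$ is found from $d$, $U$, $\mho$ and the cumulants of $S$ up to order $j+2$ by evaluating Gaussian moments and solving finitely many linear equations. Under $\pi_*$, the displacement $\eta-\xi$ is $\cN(d,\Omega)$-distributed, with $\Omega:=\mho+(\mho-I_n)U(\mho-I_n)$. Writing $Y_k:=M_kW$, we obtain, in particular,
\begin{align}
\label{c1}
 c_1&=-\frac16\sum_k\bE\big((d^\rT Y_k)^3+3(d^\rT Y_k)\,Y_k^\rT(\Omega-I_n)Y_k\big),\\
\label{c2}
 c_2&=-\bE_*Q_2(\eta-\xi)-\tfrac12\bE_*F_1^2.
\end{align}
If $R$ is symmetric, then $\chi_j$, $Q_j$, $F_j$ and $c_j$ vanish for odd $j$.

\section{Asymptotic expansion of the minimum required supply}
\label{sec:main}

Our aim is to estimate the remainder
\begin{equation}
\label{Delta}
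 \Delta:=J_t(\Phi,\Psi)-\JG-\sum_{j=1}^rc_j.
\end{equation}
Upper bounds will come from measures whose marginals are only approximately correct. Let $\cD:=\{(x,y):|x|\le\ell/2,\ |y|\le\ell/2\}$. By (\ref{minor}), almost everywhere on $\cD$,
\begin{equation}
\label{varpi}
 \varpi(x,y):=e^{u(x)+v(y)}\frac{p(y-x)}{\phi(y-x)}\ge\big(1-\tO(h^{q-2})\big)e^{F(x,y)}.
\end{equation}
The following lemma repairs the marginals by a version of the rounding procedure of \cite{AWR}. The cost of the repair is controlled by (\ref{tail}).

\begin{lemma}
\label{lem:repair}
Let $\wt\pi=\varrho\,\pi_*$, where $\varrho\ge0$ vanishes outside $\cD$. Suppose the marginals $\wt\mu$, $\wt\nu$ of $\wt\pi$ are within $\tO(h^{q-2})$ of $\mu$, $\nu$ in total variation. Then
\[
 \Delta\le\int_\cD\varrho\ln(\varrho/\varpi)\,\rd\pi_*+\tO(h^{q-2}).
\]
\end{lemma}
\begin{proof}
Multiplication of $\wt\pi$ by $\min(1,\rd\mu/\rd\wt\mu)(x)\min(1,\rd\nu/\rd\wt\nu)(y)$ removes a mass $\tO(h^{q-2})$. Put $\delta:=h^{q-2}\ell^C$ with $C$ large enough. After a further multiplication by a constant not exceeding one, we obtain a measure $\pi_0\le\wt\pi$ of mass $1-\delta$ whose marginals are dominated by $\mu$ and $\nu$. Write these marginals as $\mu-\delta\mu_0$ and $\nu-\delta\nu_0$, with probability measures $\mu_0$ and $\nu_0$. Then $\pi_0+\delta\,\mu_0\times\nu_0$ is a coupling of $\mu$ and $\nu$. By convexity,
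\begin{equation}
\label{conv}
 J_t\le\bD(\pi_0\|\Lambda)-\bL(1-\delta)+\delta\,\bD(\mu_0\times\nu_0\|\Lambda).
\end{equation}
The measure $\wt\pi-\pi_0$ has a mass $\delta'\le2\delta$. The inequality $\bL(a+b)\ge\bL(a)+\bL(b)$ and Jensen's inequality give
\[
 \bD(\pi_0\|\Lambda)\le\bD(\wt\pi\|\Lambda)-\bL(\delta')\le\bD(\wt\pi\|\Lambda)+C\delta\ell.
\]
Next, $\mu_0\le\mu/\delta$ and $\nu_0\le\nu/\delta$. Hence the mean of $e^{c|y-x|^2}$ under $\mu_0\times\nu_0$ is at most $C\delta^{-2}$. By Jensen's inequality, the means of $|y-x|^4$ and $e^{Ch^2|y-x|^2}$ are $O(\ell^2)$ and $O(1)$, respectively. Thus, by (\ref{tail}) and the Cauchy--Schwarz inequality,
\[
 \bD(\mu_0\times\nu_0\|\Lambda)\le2\ln(1/\delta)+C-\int\ln p(y-x)\,\rd(\mu_0\times\nu_0)\le C\ell.
\]
Substitution into (\ref{conv}) gives $J_t\le\bD(\wt\pi\|\Lambda)+\tO(h^{q-2})$. Finally, by (\ref{pistar}),
\[
 \bD(\wt\pi\|\Lambda)=\int_\cD\varrho\ln(\varrho/\varpi)\,\rd\pi_*+\int(g+v)\,\rd\wt\nu-\int(f-u)\,\rd\wt\mu.
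\]
The last two integrands are $\tO(1)$ on the ball of radius $\ell/2$. Replacing $\wt\mu$, $\wt\nu$ with $\mu$, $\nu$ therefore causes an error $\tO(h^{q-2})$. The result now follows from (\ref{gf}) and (\ref{cj}).
\end{proof}

The lower bound on $\Delta$ is governed by the exponential integrability of $g$ and $-f$.

\begin{definition}
The tail sensitivity of the boundary data is $\kappa:=\kappa_++\kappa_-\ge1$, where
\begin{equation}
\label{kappa}
 \kappa_+:=\max\big\{0,\lambda_{\max}\big(V^{1/2}(I_n-\mho^{-1})V^{1/2}\big)\big\},\quad
 \kappa_-:=\max\big\{1,\lambda_{\max}\big(U^{1/2}(I_n-\mho)U^{1/2}\big)\big\}.
\end{equation}
\end{definition}

\begin{theorem}
\label{th:main}
Suppose $R$ satisfies (\ref{mom}) and (\ref{fin}) and has a finite moment of order $q>2$. Let $\cK$ be a compact set of boundary data with $U,V\succ0$, and let $\bar\kappa>\max_\cK\kappa$. Then there are $C,h_0>0$, depending only on $n,R,q,\cK,\bar\kappa$, with the following property. For every system (\ref{sys}) and horizon $t$ with $\Gamma_t\succ0$ and $h\le h_0$, and all Gaussian $\Phi$, $\Psi$ with data in $\cK$,
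\begin{equation}
\label{main}
 -Ch^{(q-2)/\bar\kappa}\ \le\ J_t(\Phi,\Psi)-\JG-\sum_{1\le j<q-2}c_j\ \le\ Ch^{q-2}\big(\ln(1/h)\big)^C.
\end{equation}
Here, $\JG$ is given by (\ref{JG}) and $c_j$ by (\ref{cj}).
\end{theorem}
\begin{proof}
For the upper bound, take $\varrho:=e^F\one_\cD$. By (\ref{Bell}), the measure $\varrho\,\pi_*$ is within $\tO(h^{q-2})$ in total variation of the signed measure $(1+\sum_j\cB_j(F))\pi_*$. The marginals of the latter are exactly $\mu$ and $\nu$, in view of (\ref{cond}). Lemma~\ref{lem:repair} and (\ref{varpi}) now give $\Delta\le\tO(h^{q-2})$.

For the lower bound, put $a_\pm:=\kappa_\pm+(\bar\kappa-\max_\cK\kappa)/3$. The quadratic parts of $g$ and $-f$ are $y^\rT(I_n-\mho^{-1})y/2$ and $x^\rT(I_n-\mho)x/2$. Hence, by (\ref{kappa}) and compactness,
\begin{equation}
\label{expmom}
 \int e^{g/a_+}\rd\nu\le C,\qquad \int e^{-f/a_-}\rd\mu\le C.
\end{equation}
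Let $\delta:=h^{q-2}\ell^C$ with $C$ large enough. We apply (\ref{dual}) to the capped function
\[
 G(y):=\min\big(g(y)+v(y)\one_{|y|\le2\ell},\ K\big),\qquad K:=\frac{a_+}{a_++a_-}\ln\frac1\delta.
\]
Since $|v(y)|\le1$ for $|y|\le2\ell$ and $\max(s,0)\le a_+e^{s/a_+}$, the first bound in (\ref{expmom}) yields
\begin{equation}
\label{low1}
 \int G\,\rd\nu\ge\int(g+v)\,\rd\nu-Ce^{-K/a_+}-\delta.
\end{equation}

By the two assertions of Lemma~\ref{lem:Edge}, the law of $S$ is the sum of a positive measure with density at most $\phi e^Q\one_{|z|\le\ell}$ and a positive measure of mass at most $\delta$. For $|x|\le\ell$, it follows from (\ref{pistar}) that
\begin{align*}
 \bE e^{G(x+S)}&\le\int_{|y-x|\le\ell}e^{g(y)+v(y)+Q(y-x)}\phi(y-x)\,\rd y+\delta e^K\\
 &\le e^{f(x)-u(x)}\,\bE_*\big(e^F\one_{|\eta|\le\ell^2}\mid\xi=x\big)+\delta e^K\\
 &\le e^{f(x)-u(x)}(1+\delta)+\delta e^K.
\end{align*}
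The last step uses (\ref{Bell}) and (\ref{cond}). The conditional mean of $\eta$ is $O(\ell)$, so that the region $|\eta|>\ell^2$ contributes negligibly to the conditional mean of $\cB_j(F)$. Now $e^{u(x)}\le2$, and $\ln(1+s)\le a_-s^{1/a_-}$ for $s\ge0$ because $a_-\ge1$. Therefore,
\[
 \ln\bE e^{G(x+S)}\le f(x)-u(x)+\delta+a_-\big(2\delta e^{K-f(x)}\big)^{1/a_-},\qquad |x|\le\ell.
\]
For $|x|>\ell$, the left-hand side is at most $K=O(\ell)$, and this region has negligible $\mu$-measure. The second bound in (\ref{expmom}) thus gives
\begin{equation}
\label{low2}
 \int\ln\bE e^{G(x+S)}\mu(\rd x)\le\int(f-u)\,\rd\mu+2\delta+C(\delta e^K)^{1/a_-}.
\end{equation}
By the choice of $K$, both $e^{-K/a_+}$ and $(\delta e^K)^{1/a_-}$ equal $\delta^{1/(a_++a_-)}$. Combining (\ref{dual}), (\ref{low1}) and (\ref{low2}) with (\ref{gf}) and (\ref{cj}), we obtain $\Delta\ge-C\delta^{1/(a_++a_-)}$. Since $a_++a_-$ is less than $\bar\kappa$ by a fixed margin, the power of $\ell$ in $\delta$ is absorbed, and (\ref{main}) follows.
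\end{proof}

\paragraph{Remark.} If $R$ has moments of all orders, Theorem~\ref{th:main} determines the minimum supply to within any power of $h$. For Gaussian $R$, all $c_j$ vanish and $J_t$ depends only on the boundary data. Letting $h\to0$ with the data fixed then recovers the exact equality $J_t=\JG$ of \cite{VP} for $U,V\succ0$. $\blacktriangle$

\section{Single-jump noise strategies and optimality of the remainder}
\label{sec:sharp}

A sum of heavy-tailed terms takes a large value most easily through one large term \cite{Nagaev}. The noise player can use this mechanism to connect initial states where $f$ is very negative with terminal states where $g$ is very large. We show that the resulting saving matches the lower bound in (\ref{main}).

Let $m=n$ and consider the stable systems
\begin{equation}
\label{family}
 A=e^{-1/t}I_n,\qquad B=\sqrt{\frac{1-e^{-2/t}}{1-e^{-2}}}\;I_n.
\end{equation}
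Here $A^t=e^{-1}I_n$ and $\Gamma_t=I_n$, so that any boundary data are realized by distributions $\Phi$, $\Psi$ independent of $t$. The $M_k$ are scalar matrices with $h/e\le\|M_k\|\le h$, and $1\le th^2\le e^2$.

\begin{theorem}
\label{th:sharp}
Suppose $R$ satisfies (\ref{mom}) and has a density lying between two positive multiples of $(1+|w|)^{-n-q_0}$, where $q_0>2$. Fix any boundary data with $U,V\succ0$ and $\kappa>1$. Then, for the systems (\ref{family}),
\[
 J_t(\Phi,\Psi)-\JG-\sum_{1\le j<q_0-2}c_j=-h^{(q_0-2)/\kappa+o(1)},\qquad t\to\infty.
\]
\end{theorem}
\begin{proof}
Condition (\ref{fin}) holds, and all moments of order $q<q_0$ are finite. For $q$ close to $q_0$, the left-hand side is the remainder (\ref{Delta}). Letting $q\uparrow q_0$ and $\bar\kappa\downarrow\kappa$ in Theorem~\ref{th:main} gives $\Delta\ge-h^{(q_0-2)/\kappa-o(1)}$. It remains to show that, for every $\vartheta$ with $(q_0-2)/\kappa<\vartheta<q_0-2$, we have $\Delta\le-\tau$ for large $t$, where $\tau:=h^\vartheta$. We take $q>\vartheta+2$, so that $\tO(h^{q-2})=o(\tau)$. Constants may now also depend on $\vartheta$.

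We begin with the single-jump estimate
\begin{equation}
\label{jump}
 p(z)\ge c\,h^{q_0-2}(1+|z|)^{-n-q_0}.
\end{equation}
The density of $M_kW_k$ at a point $y$ with $|y|>1$ is at least $ch^{q_0}|y|^{-n-q_0}$. The probability that some term of $S$ exceeds one in norm is $O(h^{q_0-2})$. Fix a unit vector $\theta$, and consider the open unit balls centered at $\pm2\theta$. For either ball, the central limit theorem shows that, with probability at least $c$, the sum $S-M_kW_k$ lies in that ball and all its terms have norm at most one. For any $z$, all points $s$ of one of the two balls satisfy $1<|z-s|\le|z|+3$. Hence the event that the $k$th term alone exceeds one in norm contributes at least $ch^{q_0}(1+|z|)^{-n-q_0}$ to $p(z)$. These $t\ge h^{-2}$ events are disjoint, which proves (\ref{jump}).

Next we select the states to be connected by a jump. Let $s_\tau$ be the level which a standard normal variable exceeds with probability $\tau$, so that $s_\tau^2/2=\vartheta\ell+O(\ln\ell)$. If $\kappa_+>0$, let $\nu_1$ be $\nu$ conditioned on the half-space $\theta_+^\rT V^{-1/2}(y-d)>s_\tau$, where $\theta_+$ is a unit eigenvector for $\kappa_+$ in (\ref{kappa}). Otherwise, let $\nu_1:=\nu$. Similarly, if $\kappa_->1$, let $\mu_1$ be $\mu$ conditioned on $\theta_-^\rT U^{-1/2}x>s_\tau$, with $\theta_-$ a unit eigenvector for $\kappa_-$. Otherwise, let $\mu_1:=\mu$. Since $\kappa>1$, at least one conditioning takes place. In all cases, the Lebesgue density of $\nu_1$ is at most $C\sqrt\ell$, and
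\begin{equation}
\label{gain}
 \int g\,\rd\nu_1=\kappa_+\vartheta\ell+O(\sqrt\ell),\qquad
 \bD(\mu_1\|\mu)+\int f\,\rd\mu_1=(1-\kappa_-)\vartheta\ell+O(\sqrt\ell).
\end{equation}

The remaining states have the distributions $\mu_2:=(\mu-\tau\mu_1)/(1-\tau)$ and $\nu_2:=(\nu-\tau\nu_1)/(1-\tau)$. Their relative entropies with respect to $\mu$ and $\nu$ are at most $-\ln(1-\tau)$. We claim that they have a coupling $\pi_2$ with
\begin{equation}
\label{pi2}
 \bD(\pi_2\|\pi_*)=O(\tau).
\end{equation}
This is an entropic Talagrand inequality (cf.\ \cite{Conforti}), which we verify by the shadow construction of \cite{EN}. Let $(\xi,\eta)\sim\pi_*$. Generate $\xi'\sim\mu_2$ from $\xi$ and, independently, $\eta'\sim\nu_2$ from $\eta$, using couplings optimal for the quadratic Wasserstein distance $\mathcal W_2$. Let $\pi_2$ be the law of $(\xi',\eta')$. Talagrand's inequality \cite{Talagrand} states that $\mathcal W_2(\mu_2,\mu)^2\le2\|U\|\bD(\mu_2\|\mu)$, and similarly for $\nu$. Hence $\bE|\xi'-\xi|^2+\bE|\eta'-\eta|^2=O(\tau)$.

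The function $\iota:=\ln(\rd\pi_*/\rd(\mu\times\nu))$ is a quadratic polynomial. Differentiation of the identities $\int e^{\iota(x,y)}\nu(\rd y)=\int e^{\iota(x,y)}\mu(\rd x)=1$ shows that $\bE_*(\nabla_x\iota\mid\xi)=0$ and $\bE_*(\nabla_y\iota\mid\eta)=0$. The linear terms in the Taylor expansion of $\iota(\xi',\eta')$ about $(\xi,\eta)$ thus have zero mean, and $\bE\iota(\xi',\eta')=\bE_*\iota+O(\tau)$. By the data processing inequality, $\bD(\pi_2\|\mu_2\times\nu_2)\le\bE_*\iota$. Now (\ref{pi2}) follows from
\[
 \bD(\pi_2\|\pi_*)=\bD(\pi_2\|\mu_2\times\nu_2)+\bD(\mu_2\|\mu)+\bD(\nu_2\|\nu)-\bE\iota(\xi',\eta').
\]

We now combine the jump with the polynomial corrections. Put $\gamma:=(1-\tau)\rd\pi_2/\rd\pi_*$ and $\varrho:=(\varrho_1+\varrho_2)\one_\cD$, where
\[
 \varrho_1:=\frac\tau2\,\frac{\rd(\mu_1\times\nu_1)}{\rd\pi_*},\qquad \varrho_2:=e^F+\frac{\gamma-1}2.
\]
On $\cD$, we have $1/2<e^F<2$, and hence $\varrho_2>0$. The measures $\tau\mu_1\times\nu_1+(1-\tau)\pi_2$ and $\pi_*$ are both couplings of $\mu$ and $\nu$, and both give negligible mass to the complement of $\cD$. The marginals of $\varrho\,\pi_*$ therefore differ negligibly from those of $e^F\one_\cD\pi_*$, and Lemma~\ref{lem:repair} applies. Since $\ln(1+s)\le s$, on $\cD$ we have
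\begin{equation}
\label{three}
 \varrho\ln\frac\varrho\varpi\le\varrho_1\ln\frac{\varrho_1}\varpi+\varrho_2\ln\frac{\varrho_2}\varpi+\varrho\,\one_{\varrho_1>0}.
\end{equation}
The set $\{\varrho_1>0\}$ has measure at most $\tau$ under every coupling of $\mu$ and $\nu$. The last term thus has integral $O(\tau)$.

For the middle term, $\varrho_2e^{-F}$ is a convex combination of $1$ and $\gamma$, with the weight $e^{-F}/2$ on $\gamma$. Hence $\varrho_2\ln(\varrho_2e^{-F})\le\bL(\gamma)/2$. By (\ref{varpi}), (\ref{pi2}) and $\bL\ge-1/e$,
\[
 \int_\cD\varrho_2\ln\frac{\varrho_2}\varpi\,\rd\pi_*\le\tfrac12\bD(\pi_2\|\pi_*)+o(\tau)=O(\tau).
\]
For the first term, (\ref{pistar}) and (\ref{jump}) show that, on $\cD\cap\{\varrho_1>0\}$,
\[
 \ln\frac{\varrho_1}\varpi\le-\vartheta\ell+\ln\frac{\rd\mu_1}{\rd\mu}(x)+f(x)-g(y)+(q_0-2)\ell+C\ln\ell.
\]
Integrate this inequality against $(\tau/2)\mu_1\times\nu_1$ over $\cD$. Since $\mu_1\times\nu_1\le\tau^{-2}\mu\times\nu$, the integral of the right-hand side can be extended to the whole space with a negligible error. Using (\ref{gain}) and collecting the three terms in (\ref{three}), we arrive at
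\[
 \Delta\le\frac\tau2\big((q_0-2-\kappa\vartheta)\ell+O(\sqrt\ell)\big)+O(\tau).
\]
As $\kappa\vartheta>q_0-2$, the right-hand side is less than $-\tau$ for large $t$.
\end{proof}

\paragraph{Remark.} Given $q>2$ and boundary data with $\kappa>1$, apply Theorem~\ref{th:sharp} with $q_0$ slightly larger than $q$. If $q$ is an integer, the expansion acquires one more term, which is $O(h^{q-2})$ and is dominated by the remainder. It follows that the lower bound in (\ref{main}) cannot hold in general with any exponent larger than $(q-2)/\kappa$. $\blacktriangle$

\section{Illustrative example: scalar systems}
\label{sec:example}

Let $n=m=1$, $0<A<1$ and $B>0$. The leverage and the power sums of the weights are given by
\[
 h^2=\frac{1-A^2}{1-A^{2t}},\qquad s_j:=\sum_kM_k^j=h^j\,\frac{1-A^{jt}}{1-A^j}.
\]
The relations $V/\mho=1+U\mho$ and $2U\mho=\sqrt{1+4UV}-1$ lead to
\[
 \Omega-1=U+V-\sqrt{1+4UV},\qquad
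 \kappa=\max\Big\{1,\ \max(U,V)-\frac{\sqrt{1+4UV}-1}2\Big\}.
\]
Thus, the tail sensitivity grows without bound as either boundary variance increases with the other fixed. Let $\gamma_3$ and $\gamma_4$ be the third and fourth cumulants of $R$. By (\ref{c1}),
\[
 c_1=-\frac{\gamma_3s_3}6\big(d^3+3d(\Omega-1)\big),
\]
and, if $\gamma_3=0$, then (\ref{c2}) reduces to
\[
 c_2=-\frac{\gamma_4s_4}{24}\big(d^4+6d^2(\Omega-1)+3(\Omega-1)^2\big).
\]

Now take the systems (\ref{family}) with $d=0$, $U=1$ and $V=6$. The nominal noise would produce the terminal variance $2$, so the player has to triple it. In this case, $\mho=2$, $\Omega=3$, $\kappa=4$ and $\JG=1-\frac12\ln2$. For the Laplace noise of unit variance, $\gamma_4=3$, and Theorem~\ref{th:main} gives
\[
 J_t(\Phi,\Psi)=1-\tfrac12\ln2-\tfrac32s_4+O(t^{-2}),
\]
where $s_4$ is of order $1/t$. For the Student noise of unit variance with $q_0$ degrees of freedom, Theorem~\ref{th:sharp} gives
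\[
 \JG-J_t(\Phi,\Psi)=
 \begin{cases}
 \frac12\gamma_4s_4+o(1/t),& q_0>10,\\[2pt]
 t^{-(q_0-2)/8+o(1)},& 2<q_0<10.
 \end{cases}
\]
The kurtosis correction is defined for all $q_0>4$, but for $q_0<10$ it is outweighed by the saving from rare large inputs. With five degrees of freedom, for instance, the Gaussian formula overstates the required supply by $t^{-3/8+o(1)}$.

\end{document}
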